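# Estimating the Bayes Error from Crowdsourced Labels at the Exact Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many crowdsourced labels are needed to estimate the Bayes error of a binary classification task. No ground truth is available, items may be labeled repeatedly, and nothing is assumed about how ambiguous they are. We prove that with an expected budget of $B$ labels, the minimax mean squared error is
$$(1+o(1))\,\frac{\log B}{4\sqrt{2\pi e}\;B}.$$
The lower bound covers all adaptive algorithms. The matching algorithm keeps buying labels on an item while they agree more often than chance, and stops once their direction is clear. We also show that sequential stopping is necessary: if label counts are fixed in advance, the minimax error has order $\log B\,\log\log B/B$.

## I. Introduction

The Bayes error of a classification task is the smallest error rate that any classifier can attain. It tells a practitioner whether a benchmark is saturated, and whether a reported accuracy is too good to be true [2]. A direct way to measure it is to show each item to several annotators and record how evenly they split.

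We take the viewpoint of a requester who pays for every label and wants an accurate estimate of the Bayes error. The requester faces three difficulties.

Firstly, no fixed number of labels per item is enough. With $t$ labels, an item whose label distribution is much closer than $t^{-1/2}$ to an even split looks like a fair coin. This leaves a bias of order $t^{-1/2}$.

Secondly, the ambiguity of the items is unknown and may span many scales. The most ambiguous items are the costliest to resolve, although each of them changes the answer only slightly.

Thirdly, the decision to abandon an item depends on its labels. The items that survive form a biased sample, and the bias depends on the very quantities being estimated.

In this paper, we determine the optimal cost of this task, including its leading constant. Didwania, Nair and Hemachandra [1] study a different problem, that of labeling every item reliably. They measure label quality through pairwise agreement, stop sequentially once the direction of an item is clear, and compare sources by their price per unit of information. We borrow the idea of stopping once the direction is clear. Our screening statistic resembles their agreement statistic, but within a single item, and our lower bound makes a similar price comparison over all possible stopping rules.

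We make the following contributions.

**1.** We prove a sharp bound on the information that a stopping rule can obtain per label. It yields a lower bound for all adaptive algorithms (see Section II).

**2.** We give a stopping rule under which the probability of retaining an item is essentially its observed excess agreement. An explore-then-exploit algorithm built on this rule matches the lower bound, constant included (see Section III).

**3.** We determine the minimax rate of non-adaptive allocations, which is worse by a factor of order $\log\log B$ (see Section IV).

**Related Literature**

Ishida et al. [2] estimate the Bayes error by averaging the minority vote share over items with equally many labels, and Ushio et al. [3] sharpen the analysis of its bias. Without assumptions on the items, this approach guarantees a mean squared error of order $B^{-1/2}$.

The Bayes error is also a nested expectation with a Lipschitz outer function. Multilevel Monte Carlo [4] therefore gives $O(\log^2B/B)$, the best published worst-case guarantee that we know. The rate $O(1/B)$ is attainable when near-ties are assumed to be rare [5], [6]. Syed and Wang [7] attain it for smooth outer functions, and note that they cannot recover it for Lipschitz ones. Our lower bound shows that it is unattainable there. Adaptive inner sampling appears in [8] and [6]. Under the assumptions of [6], it does not improve the rate for the outer function $\max(\cdot,0)$. We show that it does in the worst case.

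Lee and Valiant [9] give order-optimal adaptive algorithms for estimating the fraction of positive coins when biases are bounded away from zero. We follow them in reducing fully adaptive algorithms to single-coin rules. Wang et al. [10] study rates for the mean, quantiles, maximum and trimmed mean in a similar sampling model.

**Remark 1.** Several of our tools are classical. We use multilevel telescoping [4], reweighting by survival probabilities [12], and conditioning on the vote count in sequential binomial sampling [11]. The critical role of the boundary $\sqrt t$ appears in [13]. Proving sharp stopping inequalities through self-similar potentials is in the spirit of [14].

## II. Model and Preliminaries

Logarithms are natural unless a base is shown, $\ell:=\log B$, and $a_+:=\max(a,0)$. Asymptotic notation refers to $B\to\infty$. We write $Z$ for a standard normal variable and $\phi$ for its density. Since $\int_y^\infty(u^2-1)\phi(u)\,du=y\phi(y)$,
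$$\mathbb E(Z^2-1)_+=2\phi(1),\qquad \phi(1)=(2\pi e)^{-1/2}.$$

### A. Problem formulation

Each item has an unknown *bias* $\theta\in[-1,1]$, drawn independently from an unknown *population* $\nu$. Given $\theta$, its labels $x_1,x_2,\ldots\in\{-1,1\}$ are independent with mean $\theta$. The Bayes error is
$$\beta(\nu)=\frac{1-m(\nu)}2,\qquad m(\nu):=\int|\theta|\,d\nu .$$

At each step, an algorithm buys a label on a new or previously seen item, or stops and reports an estimate $\hat\beta$. It may randomize and use all past observations. It has *budget* $B$ if it buys at most $B$ labels in expectation under every population. The minimax risk is
$$\mathcal R(B):=\inf_{\text{budget }B}\ \sup_\nu\ \mathbb E_\nu\big(\hat\beta-\beta(\nu)\big)^2 .$$

For a single item, let
$$X_t=x_1+\dots+x_t,\qquad y_t=X_t/t,\qquad z_t=X_t/\sqrt t,$$
with $z_0=0$. The subscript in $\mathbb E_\theta$ indicates a fixed bias, so $\mathbb E_0$ refers to a fair coin. Stopping times may use independent randomization.

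### B. Cost benchmark

In [1], the benchmark is set by the worker class with the best ratio of information to price. Here the candidates are stopping rules, and the next lemma bounds that ratio for all of them.

**Lemma II.1.** *Fix $R,\eta>0$, and let $F(z)=R^{-2}e^{-R^2/2}\cosh(Rz)$. There is a $t_0$ such that every bounded stopping time $\tau$ satisfies*
$$\mathbb E_0\sum_{t_0\le t<\tau}F(z_t)\le\left(\frac{1+R^{-2}}{2\phi(1)}+\eta\right)\mathbb E_0\tau .$$

The quantity $R^2F(z_t)$ approximates the likelihood ratio of the bias $\pm R/\sqrt t$ against a fair coin. The left side thus measures, across scales, how often the rule keeps an item long enough to resolve its bias. The right side is proportional to the price paid on fair coins. This leads to our benchmark.

**Theorem II.1.** *The minimax risk satisfies*
$$\mathcal R(B)\ge(1-o(1))\,\frac{\log B}{4\sqrt{2\pi e}\,B}.$$

Both statements are proved in Appendix A.

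**Remark 2.** Item features do not help in the worst case. Let the feature be uniform on $n$ values, whose biases are drawn independently from $\nu$. An algorithm that observes, or even selects, features is then an algorithm in our model, with distinct features as items. The resulting Bayes error is within $n^{-1/2}$ of $\beta(\nu)$ in $L^2$, and $n$ can be arbitrarily large.

## III. Adaptive Label Acquisition

Throughout this section, $B$ is large, $\lambda=\ell^{1/10}$ and $\Lambda=\lambda^4$. We first describe the treatment of one item, and then the allocation of the budget.

### A. Screening by agreement

The *agreement statistic* of an item is
$$U_t=\frac1{t(t-1)}\sum_{i\ne j\le t}x_ix_j=\frac{X_t^2-t}{t(t-1)}.$$
It is the fraction of agreeing pairs minus the fraction of disagreeing pairs, and has mean $\theta^2$. Given $X_t$, we want the item to be retained after $t$ labels with probability
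$$q_t=\left(U_t-\frac{tU_t^2}{\Lambda}+\frac{30}{\Lambda t}\right)_++\frac1{\Lambda t}.\tag{1}$$

The first term is positive roughly when $1<z_t^2<\Lambda$. At the lower end, the labels agree no more than chance. At the upper end, their direction is clear, as in the Chernoff stopping rule of [1]. The second term keeps all weights finite.

Let $\bar q_t=\mathbb E[q_t\mid X_{t+1}]$. This does not depend on $\theta$, since given $X_{t+1}$, the last label has mean $y_{t+1}$.

**Algorithm 1: Screen$(n,n')$**

1. With probability $1-\Lambda/n$, abandon the item without buying any label.
2. Buy $n$ labels. Retain the item with probability $nq_n/\Lambda$.
3. For $t=n,\ldots,n'-1$, while the item is retained, buy label $t+1$ and retain the item with probability $q_{t+1}/\bar q_t$.

For the analysis, imagine that all labels are drawn in advance. Let $A_t$ be the event that the item is still retained after $t$ labels.

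**Lemma III.1.** *If $n\ge\Lambda\ge7$, all probabilities in Algorithm 1 lie in $[0,1]$. Moreover, $P_\theta(A_t\mid X_t)=q_t$ for every $\theta$ and $n\le t\le n'$.*

### B. From retained items to estimates

Let $\chi(a)=\min\{1,(a-1)_+\}$ and $t_k=4^k$. Define
$$\psi_k(y)=|y|\,\chi(2^k|y|/\lambda),\qquad \Delta_k=\psi_k(y_{t_k})-\mathbb E\big[\psi_{k-1}(y_{t_{k-1}})\mid X_{t_k}\big].$$
Thus $\psi_k$ reports the vote margin when its direction is clear, and zero when it is not. The conditional expectation is hypergeometric, so $\Delta_k$ is a known function of $X_{t_k}$.

Fix an integer $J\ge1$. Choose integers $K_0<\dots<K_J$, equally spaced up to rounding, with
$$K_0=\lceil\log_4\Lambda\rceil,\qquad K_J=\lfloor\log_4(B/\sqrt\ell)\rfloor .$$
A *probe of class* $j\in\{1,\ldots,J\}$ runs Screen$(t_{K_{j-1}},t_{K_j})$ on a fresh item and returns
$$Y_j=\sum_{K_{j-1}<k\le K_j}\mathbf 1_{A_{t_k}}\,\frac{\Delta_k}{q_{t_k}} .$$

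**Lemma III.2.** *Let $\chi_j(\theta)=\chi(2^{K_j}|\theta|/\lambda)$, and let $N_j$ be the number of labels bought by a class $j$ probe. Uniformly in $\theta$,*
$$\mathbb E_\theta Y_j^2\le\chi_j(\theta)-\chi_{j-1}(\theta)+o(1),$$
$$\mathbb E_\theta N_j\le\frac{2\phi(1)\ell}{J}\big(1-\chi_{j-1}(\theta)\big)+o(\ell).$$

### C. Explore and exploit phases

Set
$$a_j=\sqrt{1-j/J},\qquad b_j=\frac{a_{j-1}+a_j}2,\qquad \gamma_j=\frac{b_J}{b_j}\le1 .$$
A *round* produces a number $Y$ as follows. First, average $\psi_{K_0}(y_{t_{K_0}})$ over $\lceil\lambda\rceil$ fresh items. Then, independently for each $j$, run a class $j$ probe with probability $\gamma_j$, and if it is run, add $Y_j/\gamma_j$.

The price of a round depends on the population. The explore phase estimates this price, and the exploit phase buys as many rounds as the budget allows.

**Algorithm 2: Bayes error estimation**

1. *Explore.* Run $n_0=\lceil B/\ell^{5/4}\rceil$ rounds. Let $\hat c$ be their average number of labels.
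2. *Exploit.* Run $n_1=\lfloor(1-\ell^{-0.05})B/(\hat c+\ell^{0.95})\rfloor$ new rounds. Let $\hat m$ be their average output.
3. Return $\hat\beta=(1-\hat m)/2$.

### D. Performance guarantee

**Theorem III.1.** *Fix $J$. For all sufficiently large $B$, Algorithm 2 has budget $B$, and*
$$\sup_\nu\mathbb E_\nu\big(\hat\beta-\beta(\nu)\big)^2\le\Big((1+J^{-1/2})^2+o(1)\Big)\frac{\log B}{4\sqrt{2\pi e}\,B}.$$
*Since $J$ is arbitrary, Theorem II.1 gives*
$$\lim_{B\to\infty}\frac{B\,\mathcal R(B)}{\log B}=\frac1{4\sqrt{2\pi e}} .$$

The results of this section are proved in Appendix B. We note three consequences.

- Root mean squared error $\varepsilon$ costs $(1+o(1))\,\varepsilon^{-2}\log(1/\varepsilon)/(2\sqrt{2\pi e})$ labels. The constant is about $0.121$.
- An asymptotically optimal algorithm never needs to return to an earlier item. Across items, it adapts only the total number of rounds.
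- Suppose responses lie in $[-1,1]$ and have conditional mean $\theta$. Then the same asymptotic risk holds for the nested expectation $\mathbb E\max(\theta,0)$. For the upper bound, round responses randomly to $\pm1$, use $\max(\theta,0)=(\theta+|\theta|)/2$, and spend $B/\sqrt\ell$ responses on $\mathbb E\theta$. The lower bound carries over because the populations in Appendix A are symmetric.

## IV. Non-Adaptive Allocations

Call an algorithm *non-adaptive* if it chooses all label counts, possibly unequal or random, before seeing any label. This includes the estimator of [2] and standard multilevel Monte Carlo. Let $\mathcal R_{\rm na}(B)$ be the minimax risk over such algorithms.

**Theorem IV.1.** $\mathcal R_{\rm na}(B)=\Theta(\log B\,\log\log B/B)$.

Hence the $\log^2B/B$ guarantee can be improved without adaptivity, but the optimal rate cannot be reached. The proof is in Appendix C.

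## V. Concluding Remarks

We have determined the asymptotic cost of measuring the Bayes error from repeated labels. The constant has two sources. Optimal screening costs $2\phi(1)$ labels per unit of $\log t$ on fair coins. The worst distribution of ambiguity across scales then contributes a factor $1/2$.

Our results are asymptotic, and the error terms in our analysis vanish slowly. We make no claim that the tuning of Algorithm 2 suits practical budgets. The exact constants for non-adaptive allocations, and for more than two label values, remain open.

## References

[1] Y. Didwania, J. Nair, and N. Hemachandra, "Unsupervised crowdsourcing with accuracy and cost guarantees," arXiv:2207.01988, 2022.

[2] T. Ishida, I. Yamane, N. Charoenphakdee, G. Niu, and M. Sugiyama, "Is the performance of my deep network too good to be true? A direct approach to estimating the Bayes error in binary classification," *ICLR*, 2023.

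[3] R. Ushio, T. Ishida, and M. Sugiyama, "Practical estimation of the optimal classification error with soft labels and calibration," arXiv preprint, 2025.

[4] M. B. Giles, "Multilevel Monte Carlo methods," *Acta Numerica*, 2015.

[5] M. B. Giles and T. Goda, "Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI," *Statistics and Computing*, 2019.

[6] M. B. Giles and A.-L. Haji-Ali, "Multilevel nested simulation for efficient risk estimation," *SIAM/ASA J. Uncertainty Quantification*, 2019.

[7] Y. Syed and G. Wang, "Optimal randomized multilevel Monte Carlo for repeatedly nested expectations," *ICML*, 2023.

[8] M. Broadie, Y. Du, and C. C. Moallemi, "Efficient risk estimation via nested sequential simulation," *Management Science*, 2011.

[9] J. C. H. Lee and P. Valiant, "Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins," *SODA*, 2021.

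[10] Y. Wang, T. Baharav, Y. Han, J. Jiao, and D. Tse, "Beyond the best: Estimating distribution functionals in infinite-armed bandits," arXiv:2211.01743, 2022.

[11] M. A. Girshick, F. Mosteller, and L. J. Savage, "Unbiased estimates for certain binomial sampling problems with applications," *Ann. Math. Statist.*, 1946.

[12] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.

[13] L. A. Shepp, "A first passage problem for the Wiener process," *Ann. Math. Statist.*, 1967.

[14] B. Davis, "On the $L^p$ norms of stochastic integrals and other martingales," *Duke Math. J.*, 1976.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

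## Appendix A. Proofs for the Cost Benchmark

The *drift* of a process means its conditional expected one-step increment under $P_0$.

**Lemma A.1.** *For each $a>0$, there is a $C_a$ such that every bounded stopping time satisfies*
$$\mathbb E_0[\tau\cosh(az_\tau)]+\mathbb E_0\sum_{t<\tau}\cosh(az_t)\le C_a\,\mathbb E_0\tau .$$

**Proof.** Let $V_t=t\cosh(az_t)$. Given the first $t$ labels, the expectation of $V_{t+1}$ is
$$(t+1)\cosh\frac a{\sqrt{t+1}}\,\cosh\frac{aX_t}{\sqrt{t+1}}\le(t+\cosh a)\cosh\Big(az_t\sqrt{\tfrac t{t+1}}\Big).$$
So the drift is always at most $\cosh a\cdot\cosh(az_t)$.

Suppose $a|z_t|\ge2$. We have $1-\sqrt{t/(t+1)}\in[1/(4t),1/2]$, and $\tanh\ge1/2$ on $[1,\infty)$. Hence the last hyperbolic cosine in the display is at most $\cosh(az_t)e^{-a|z_t|/(8t)}$. As $|z_t|\le t$, convexity of the exponential bounds the drift by
$$\cosh(az_t)\big(\cosh a-(1-e^{-a/8})|z_t|\big).$$
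Together, the two bounds give a drift of at most $C_a-\cosh(az_t)$ everywhere. Summing up to $\tau$ proves the claim. ∎

### A. Proof of Lemma II.1

*Truncation.* Let $f=\min(F,M)$. Since $F-f\le F^2/M$, Lemma A.1 lets us fix $M$ so that
$$\mathbb E_0\sum_{t<\tau}(F-f)(z_t)\le\frac\eta3\,\mathbb E_0\tau$$
for all $\tau$. Define
$$\kappa:=\frac{\mathbb E[f(Z)(Z^2-1)_+]}{2\phi(1)}\le\frac{\mathbb E((Z+R)^2-1)_+}{2\phi(1)R^2}\le\frac{1+R^{-2}}{2\phi(1)} .$$
The function $f$ is even, Lipschitz, nondecreasing in $|z|$, and constant for large $|z|$. In particular, $f\le\kappa$ on $[-1,1]$.

*A potential.* For $y\ge1$, put
$$I(y)=2\int_1^y(\kappa-f(u))(u^2-1)\phi(u)\,du .$$
We have $I(1)=I(\infty)=0$, and $\kappa-f$ is nonincreasing on $[1,\infty)$. Hence $I\ge0$. Define $w=0$ on $[-1,1]$, and
$$w(z)=(z^2-1)\int_1^{|z|}\frac{I(y)}{(y^2-1)^2\phi(y)}\,dy\qquad(|z|>1).$$
The integrand is bounded near $1$, so $w$ is nonnegative and continuously differentiable.

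Write $D(z)=zw'(z)/2-w(z)$. Differentiation gives $w''/2=\kappa-f+D$ for $|z|>1$. Therefore
$$w''/2\le\kappa-f+D\qquad\text{for all }z\ne\pm1.\tag{2}$$
For large $y$, $I(y)=2(M-\kappa)y\phi(y)$. So for large $|z|$, $w$ is an even quadratic and $D$ is constant. It follows that $w'$ and $D$ are Lipschitz, and that $w(z)\le C\cosh z$.

*Drift.* Let $W(x,t)=t\,w(x/\sqrt t)$ and $W_t=W(X_t,t)$. For $t\ge1$ and $x=X_t$, the drift of $W_t$ equals
$$\left[\frac{W(x+1,t+1)+W(x-1,t+1)}2-W(x,t+1)\right]-\int_t^{t+1}D(x/\sqrt s)\,ds .$$
The bracket is a weighted average of $w''/2$ between the points $(x\pm1)/\sqrt{t+1}$. Since $|x|\le t$, every argument of $w''$ or $D$ here is within $2/\sqrt t$ of $z_t$. By (2), the drift is at most $\kappa-f(z_t)+C/\sqrt t$.

Choose $t_1$ with $C/\sqrt{t_1}\le\eta/3$. As $W\ge0$, every integer $s\ge t_1$ satisfies
$$\mathbb E_0\sum_{s\le t<\tau}f(z_t)\le(\kappa+\eta/3)\,\mathbb E_0\tau+\mathbb E_0[W_s;\tau>s].\tag{3}$$

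*Choice of starting time.* Lemma A.1 gives
$$\sum_{s\ge1}s^{-1}\mathbb E_0[W_s;\tau>s]\le C'\,\mathbb E_0\tau .$$
Choose $t_0$ with $\sum_{s=t_1}^{t_0}1/s\ge3C'/\eta$. Then some $s\in[t_1,t_0]$ has $\mathbb E_0[W_s;\tau>s]\le(\eta/3)\mathbb E_0\tau$. Using this $s$ in (3), and adding the truncation error, completes the proof. ∎

### B. The hard populations

Fix $\eta\in(0,1/2)$. Constants in $O(\cdot)$ may depend on $\eta$. Set
$$h_0=1/\ell,\qquad h_1=\ell^2/\sqrt B,\qquad L=\log(h_0/h_1)\sim\ell/2 .$$
For $u\in[0,1]$, let
$$h=h(u)=h_0e^{-Lu},\qquad S(u)=\sqrt{1-(1-\eta^2)u},\qquad \rho=-S'=\frac{1-\eta^2}{2S}.$$

The population $\nu^*$ has mass $\eta$ at zero. Its remaining mass lies at $\pm h(u)$, with a fair sign and density $\rho$ in $u$. Thus $\nu^*(|\theta|\le h(u))=S(u)$. Define
$$Q=\int_0^1\Big(\frac{\delta_h+\delta_{-h}}2-\delta_0\Big)\frac{du}h,\qquad \nu_\xi=\nu^*+\xi Q,\qquad|\xi|\le\xi_0:=\frac{\ell}{\sqrt B}.$$
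The signed measure $Q$ has total mass zero, and $|dQ/d\nu^*|=O(1/h_1)$. So for large $B$ each $\nu_\xi$ is a population, and
$$d\nu_\xi/d\nu^*=1+O(1/\ell),\qquad m(\nu_\xi)=m(\nu^*)+\xi.\tag{4}$$

The likelihood ratio of the bias $\pm h$, with a fair sign, against a fair coin is the martingale
$$G_h(t)=(1-h^2)^{t/2}\cosh(X_t\operatorname{artanh}h)\ \ge\ 1-h^2t.\tag{5}$$
Under $\nu_\xi$, the labels of an item stopped at $\tau$ have density $p+\xi\dot p$ relative to $P_0$, where
$$p=\eta+\int_0^1G_h(\tau)\rho\,du,\qquad\dot p=\int_0^1\big(G_h(\tau)-1\big)\frac{du}h .$$

Given $r\ge1$, call $h$ *resolved* if $h^2\tau>r^2$. Split $\dot p=\dot p_1+\dot p_2$, with
$$\dot p_1=\int_{\rm res}G_h(\tau)\frac{du}h,\qquad\dot p_2=\int_{\rm unres}\big(G_h(\tau)-1\big)\frac{du}h-\int_{\rm res}\frac{du}h .$$
Cauchy–Schwarz and the relation $du=|dh|/(Lh)$ give
$$\frac{\dot p_1^2}p\le\int_{\rm res}\frac{G_h(\tau)}{h^2\rho}\,du,\qquad\int_{\rm res}\frac{du}h\le\frac{\sqrt\tau}{rL}.\tag{6}$$

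**Lemma A.2.** *There is an absolute constant $C$ such that, for $B$ large enough given $\eta$, every bounded stopping time satisfies*
$$\mathbb E_0\frac{\dot p^2}p\le\frac{1+C\eta}{2\phi(1)L}\,\mathbb E_{\nu^*}\tau .$$

**Proof.** Take $R=\eta^{-1/2}$, with $F$ and $t_0$ as in Lemma II.1. Fix $r\in(1,R)$ such that $r^{-2}e^{-r^2/2}<(1+\eta)R^{-2}e^{-R^2/2}$.

*Unresolved part.* If $h^2\tau\le r^2$, then (5) and $\operatorname{artanh}h\le2h$ give
$$|G_h(\tau)-1|\le h^2\tau\cosh(2rz_\tau).$$
Integrating and using (6), we get $|\dot p_2|\le2r\sqrt\tau\cosh(2rz_\tau)/L$. We also have $p\ge\eta$ and $\mathbb E_{\nu^*}\tau\ge\eta\,\mathbb E_0\tau$. Lemma A.1 therefore yields
$$\mathbb E_0[\dot p_2^2/p]=O(L^{-2})\,\mathbb E_{\nu^*}\tau.\tag{7}$$

*Resolved part.* Put $s=r^2/h^2$ and $t=\lfloor s\rfloor$. Optional stopping gives
$$\mathbb E_0[G_h(\tau);\tau>s]=\mathbb E_0[G_h(t);\tau>t].$$
Since $h\le1/\ell$, for large $B$ we have, uniformly in $u$,
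$$t\ge t_0,\qquad\sqrt t\operatorname{artanh}h\le R,\qquad(1-h^2)^{t/2}\le(1+o(1))e^{-r^2/2}.$$
Thus $r^{-2}G_h(t)\le(1+\eta)F(z_t)$.

Let $g(t)=\nu^*(\theta^2t\le r^2)$. This function is nonincreasing, and $S(u)=g(s)\le g(t)$. Substituting $du=ds/(2Ls)$ in (6),
$$\mathbb E_0\frac{\dot p_1^2}p\le\frac{1+\eta}{(1-\eta^2)L}\sum_{t\ge t_0}g(t)\,\mathbb E_0[F(z_t);\tau>t].$$
Let $T$ be an independent, possibly infinite, time with $P(T>t)=g(t)$. Applying Lemma II.1 to $\min(\tau,T)$ bounds the last sum by
$$\Big(\frac{1+\eta}{2\phi(1)}+\eta\Big)\sum_{t\ge0}g(t)P_0(\tau>t).$$

*Comparison with the price.* By (5),
$$P_{\nu^*}(\tau>t)\ge(1-1/L)\,\nu^*(\theta^2t\le1/L)\,P_0(\tau>t).$$
The set $\{1/L<\theta^2t\le r^2\}$ has $\nu^*$-mass $O(\log L/L)$, whereas $g\ge\eta$. Hence
$$\sum_tg(t)P_0(\tau>t)\le(1+o(1))\,\mathbb E_{\nu^*}\tau .$$
Combine these bounds with (7), using $\dot p^2\le(1+\eta)\dot p_1^2+(1+1/\eta)\dot p_2^2$. ∎

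### C. Proof of Theorem II.1

Take any algorithm with budget $B$, and clip $\hat m=1-2\hat\beta$ to $[0,1]$. Force it to stop after $\lceil B^3\rceil$ labels. By Markov's inequality, this adds at most $B^{-2}$ to the risk of $\hat m$. Number the items in order of first use, and include the random seed in the transcript.

Under $\nu_\xi$, the part of the likelihood that depends on $\xi$ is the product over items of $p+\xi\dot p$. So the score is $\sum_i\sigma_i$, where $\sigma_i=\dot p/(p+\xi\dot p)$ is evaluated on the labels of item $i$.

As the algorithm runs, $\sigma_i$ is the posterior mean of $(dQ/d\nu_\xi)(\theta_i)$. It is therefore a martingale starting at zero. At each step only one of these martingales moves, and its index is determined by the past. They are consequently orthogonal, and the Fisher information is
$$\mathcal I(\xi)=\sum_i\mathbb E_{\nu_\xi}\sigma_i^2 .$$

Condition on the seed and on the label sequences of all items other than $i$. The number of labels bought on item $i$ is then a bounded stopping time for its own sequence. The conditional mean of $\sigma_i^2$ is $\mathbb E_0[\dot p^2/(p+\xi\dot p)]$. Apply (4) and Lemma A.2, and sum over $i$. Uniformly in $\xi$,
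$$\mathcal I(\xi)\le(1+o(1))\frac{(1+C\eta)B}{2\phi(1)L}.\tag{8}$$

We use the van Trees inequality [15] with the prior density $\xi_0^{-1}\cos^2(\pi\xi/2\xi_0)$ on $[-\xi_0,\xi_0]$. It states that every estimator of $\xi$ has average squared error at least
$$\Big(\sup_\xi\mathcal I(\xi)+\pi^2/\xi_0^2\Big)^{-1}.$$
Its regularity conditions hold because the likelihood ratios are positive polynomials in $\xi$ of bounded degree.

Here $\pi^2/\xi_0^2=\pi^2B/\ell^2$ is negligible compared with (8). By (4), the worst-case risk of $\hat m$ is at least $(1-o(1))\phi(1)\ell/((1+C\eta)B)$. Divide by $4$ and let $\eta\downarrow0$. ∎

## Appendix B. Proofs for the Adaptive Algorithm

We use the following form of Hoeffding's inequality [16]. Consider the average of $n$ signs, drawn independently or without replacement from a finite list. It deviates from its mean by $s$ or more with probability at most $2e^{-ns^2/2}$. Its variance is at most $1/n$.

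### A. Proof of Lemma III.1

Maximizing (1) over $U_t$ gives
$$q_t\le(\Lambda/4+31/\Lambda)/t\le\Lambda/t.\tag{9}$$
This justifies step 2. For step 3, we must show that $\bar q_t\ge q_{t+1}$.

Condition on $X_{t+1}$, and write $U=U_{t+1}$. By exchangeability, $U_t$ has conditional mean $U$. Also,
$$X_t^2=X_{t+1}^2+1-2X_{t+1}x_{t+1},\qquad X_{t+1}^2=(t+1)(1+tU).$$
For $t\ge5$, the conditional variance $v$ of $U_t$ therefore satisfies
$$tv\le\frac{4(t+1)(1+tU)}{t(t-1)^2}\le\frac{8(1+tU)}{t^2}.$$
Let $f_t$ be the expression inside the positive part in (1). Then
$$\Lambda\big(\mathbb E[f_t\mid X_{t+1}]-f_{t+1}\big)=U^2-tv+\frac{30}{t(t+1)}\ge\frac{(tU-4)^2+1}{t^2}>0 .$$
Jensen's inequality for the positive part now gives $\bar q_t\ge q_{t+1}$.

The identity $P_\theta(A_t\mid X_t)=q_t$ holds at $t=n$ by construction. Suppose it holds at $t$. Since $x_{t+1}$ is independent of $(A_t,X_t)$, we get $P_\theta(A_t\mid X_{t+1})=\bar q_t$. Step 3 multiplies this by $q_{t+1}/\bar q_t$, which completes the induction. ∎

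### B. Proof of Lemma III.2

Let
$$\alpha_k=2^k|\theta|/\lambda,\qquad\hat\alpha_k=2^k|y_{t_k}|/\lambda,\qquad\omega(a)=\chi(a)-\chi(a/2).$$
The function $\omega$ is $1$-Lipschitz, takes values in $[0,1]$, and vanishes outside $[1,4]$.

**Lemma B.1.** *The following hold for every $\lambda\ge1$ and $k\ge1$.*

1. $|\Delta_k|\le|y_{t_k}|\,\omega(\hat\alpha_k)+6\cdot2^{-k}$.
2. *If $\hat\alpha_k\notin[1,5]$, then $|\Delta_k|\le12\cdot2^{-k}e^{-\lambda^2/16}$.*
3. *If $\alpha_k\notin[1/2,6]$, then $P_\theta(\hat\alpha_k\in[1,5])\le2e^{-\lambda^2/8}$. At most four indices $k$ have $\alpha_k\in[1/2,6]$.*
4. $\big|\mathbb E_\theta\psi_k(y_{t_k})-|\theta|\big|\le3\lambda2^{-k}$.

**Proof.** Write $y=y_{t_k}$ and $y'=y_{t_{k-1}}$. Given $y$, the variable $y'$ has mean $y$ and standard deviation at most $2\cdot2^{-k}$. The function $\psi_{k-1}$ is $3$-Lipschitz, and $\psi_k(y)-\psi_{k-1}(y)=|y|\omega(\hat\alpha_k)$. This proves part 1.

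In part 2, $\psi_k(y)=\psi_{k-1}(y)$. Within distance $\lambda2^{-k}$ of $y$, the function $\psi_{k-1}$ coincides with an affine function of slope $0$ or $\pm1$. Hence
$$|\Delta_k|\le4\,\mathbb E\big[|y'-y|\,\mathbf 1\{|y'-y|>\lambda2^{-k}\}\mid y\big].$$
The event has conditional probability at most $2e^{-\lambda^2/8}$, and Cauchy–Schwarz gives the claim.

Part 3 follows from Hoeffding's inequality and $\alpha_{k+1}=2\alpha_k$. Part 4 follows from $|\psi_k(y)-|y||\le2\lambda2^{-k}$ and $\mathbb E_\theta|y-\theta|\le2^{-k}$. ∎

*Second moment.* Write $t=t_k$. If $\hat\alpha_k\in[1,5]$, then
$$\lambda^2\le z_t^2\le25\lambda^2,\qquad z_t^2-1\le tU_t\le2z_t^2 .$$
Thus $q_t\ge y_t^2(1-51/\lambda^2)$ and $2^{-k}\le|y_t|/\lambda$. Part 1 of Lemma B.1 gives
$$|\Delta_k|/\sqrt{q_t}\le\omega(\hat\alpha_k)+O(1/\lambda).$$
If $\hat\alpha_k\notin[1,5]$, part 2 and $q_t\ge1/(\Lambda t)$ bound the same ratio by $12\sqrt\Lambda\,e^{-\lambda^2/16}$.

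We have $\|\hat\alpha_k-\alpha_k\|_2\le1/\lambda$, where norms are taken under $P_\theta$. So $\|\Delta_k/\sqrt{q_{t_k}}\|_2\le\omega(\alpha_k)+O(1/\lambda)$ for every $k$. By part 3, this norm is $O(\sqrt\Lambda\,e^{-\lambda^2/16})=o(1/\ell)$ for all but four indices. Lemma III.1 and Minkowski's inequality give
$$\|Y_j\|_2\le\sum_{K_{j-1}<k\le K_j}\big\|\Delta_k/\sqrt{q_{t_k}}\big\|_2\le\chi_j(\theta)-\chi_{j-1}(\theta)+o(1),$$
because $\omega(\alpha_k)=\chi(\alpha_k)-\chi(\alpha_{k-1})$ telescopes. The difference on the right lies in $[0,1]$, so squaring proves the first claim.

*Price.* By Lemma III.1,
$$\mathbb E_\theta N_j=\Lambda+\sum_{t_{K_{j-1}}\le t<t_{K_j}}\mathbb E_\theta q_t .$$
Over this range, $\sum1/t\le\ell/J+O(1)$. We split the range into three parts.

- Suppose $|\theta|\sqrt t\le1/\lambda$. Since $t\ge\Lambda\to\infty$, the central limit theorem and bounded fourth moments give, uniformly,
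$$t\,\mathbb E_\theta q_t\le\tfrac t{t-1}\mathbb E_\theta(z_t^2-1)_++31/\Lambda=2\phi(1)+o(1).$$
Such times occur only if $\chi_{j-1}(\theta)=0$.
- Suppose $1/\lambda<|\theta|\sqrt t<3\sqrt\Lambda$. By (9), these times contribute $O(\Lambda\log\Lambda)=o(\ell)$ in total.
- Suppose $|\theta|\sqrt t\ge3\sqrt\Lambda$. With probability at least $1-2e^{-\Lambda/2}$ we have $z_t^2\ge3\Lambda$, and then $q_t=1/(\Lambda t)$. With (9), this gives $t\,\mathbb E_\theta q_t=o(1)$.

Adding the three contributions proves the second claim. ∎

### C. Proof of Theorem III.1

All bounds below are uniform in $\nu$, and constants may depend on $J$.

*Bias.* By Lemma III.1, the increments in a round telescope in expectation, so $\mathbb E_\nu Y=\mathbb E_\nu\psi_{K_J}(y_{t_{K_J}})$. By part 4 of Lemma B.1, the squared bias is at most $36\lambda^2\sqrt\ell/B=o(\ell/B)$.

*Price and variance of a round.* Let $c$ be the expected number of labels in a round. Define
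$$S_j=1-\int\chi_{j-1}\,d\nu\quad(1\le j\le J+1),\qquad x=\sum_{j=1}^J(a_{j-1}-a_j)S_j .$$
The $S_j$ are nonincreasing and lie in $[0,1]$. Since $1/(Jb_j)=2(a_{j-1}-a_j)$, Lemma III.2 gives
$$c\le4\phi(1)\,b_J\,x\,\ell+o(\ell).$$
The initial average in a round costs $O(\lambda\Lambda)=o(\ell)$ labels, which is included here, and has variance at most $1/\lambda$.

Next, $b_j\le a_j+J^{-1/2}$, and summation by parts gives $\sum_ja_j(S_j-S_{j+1})=S_1-x$. By independence and Lemma III.2,
$$\operatorname{Var}Y\le\sum_j\frac{S_j-S_{j+1}}{\gamma_j}+o(1)\le\frac{1+J^{-1/2}-x}{b_J}+o(1).$$
Using $4x(a-x)\le a^2$, we obtain
$$c\operatorname{Var}Y\le\big((1+J^{-1/2})^2+o(1)\big)\,\phi(1)\,\ell.\tag{10}$$

*Budget.* For large $B$, a round never buys more than $2JB/\sqrt\ell$ labels. As $c=O(\ell)$, this gives $\operatorname{Var}\hat c=O(\ell^{7/4})$. By Chebyshev's inequality, $P(\hat c+\ell^{0.95}<c)=O(\ell^{-0.15})$. Therefore
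$$\mathbb E\frac c{\hat c+\ell^{0.95}}\le1+O(\ell^{-0.1}).$$
The total expected cost is
$$c\,(n_0+\mathbb En_1)\le B\big(1-\ell^{-0.05}+O(\ell^{-0.1})\big),$$
which is at most $B$ for large $B$.

*Risk.* The bound on the cost of a round shows that the smallest possible value of $n_1$ tends to infinity. Hence
$$\mathbb E[1/n_1]\le(1+o(1))(c+\ell^{0.95})/B .$$
The exploit rounds are independent of $n_1$. So the mean squared error of $\hat m$ is $\mathbb E[1/n_1]\operatorname{Var}Y$ plus the squared bias. Apply (10) and $\operatorname{Var}Y=O(1)$, and divide by $4$. ∎

## Appendix C. Proof of Theorem IV.1

*Lower bound.* Use the populations of Appendix A with $\eta=1/4$, and take $r^2=\frac12\log L$. Let $\tau=t$ be deterministic. Since $1/\rho\le3$ and $\mathbb E_0G_h(t)=1$, (6) gives
$$\mathbb E_0[\dot p_1^2/p]\le\frac{3t}{2Lr^2}.$$
For unresolved $h$,
$$\mathbb E_0\big(G_h(t)-1\big)^2=\frac{(1+h^2)^t+(1-h^2)^t}2-1\le\cosh(h^2t)-1\le(h^2t)^2e^{r^2}.$$
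Minkowski's inequality and (6) then give
$$\mathbb E_0\dot p_2^2\le4r^2e^{r^2}t/L^2=O(tL^{-3/2}\log L).$$
As $p\ge1/4$, we conclude that $\mathbb E_0[\dot p^2/p]=O(t/(\ell\log\ell))$.

Given its seed, a non-adaptive algorithm has deterministic label counts. So (8) improves to $\mathcal I(\xi)=O(B/(\ell\log\ell))$. The van Trees inequality gives a risk of $\Omega(\ell\log\ell/B)$.

*Upper bound.* Define $\Delta_k$ using $\lambda^2=16\log\ell$, and let $K=\lfloor\log_4(B/\ell)\rfloor\le\ell$. For each $1\le k\le K$, average $\Delta_k$ over $\lfloor B/(\ell4^k)\rfloor$ fresh items with $4^k$ labels each. Let $\hat m$ be the sum of these averages. This uses at most $B$ labels.

Since $\psi_0=0$ on $[-1,1]$, the expectations telescope. Part 4 of Lemma B.1 bounds the squared bias by $36\lambda^2\ell/B$.

Part 1 gives $2^k|\Delta_k|\le10\lambda$. With parts 2 and 3, for every $\theta$,
$$\sum_{k\le K}4^k\,\mathbb E_\theta\Delta_k^2\le400\lambda^2+\ell\,(200\lambda^2+144)\,e^{-\lambda^2/8}=O(\log\ell).$$
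Therefore
$$\operatorname{Var}\hat m\le\frac{2\ell}B\sum_{k\le K}4^k\,\mathbb E_\nu\Delta_k^2=O\Big(\frac{\ell\log\ell}B\Big).$$
Taking $\hat\beta=(1-\hat m)/2$ completes the proof. ∎
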